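# A SHORT PROOF OF HOROWITZ'S ORACLE INEQUALITY FOR ADAPTIVE NONPARAMETRIC INSTRUMENTAL VARIABLES ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Horowitz (2013, 2014) proposed a data-based rule for the length of a two-stage series estimator in nonparametric instrumental variables regression. His main theorem bounds the estimator's asymptotic integrated mean-square error (AIMSE) by $2+(4/3)\log n$ times the optimal AIMSE. This paper gives a short proof. It uses Horowitz's assumptions and a positive lower bound on the density of the instrument, which the original proof also uses. The conclusion is stronger: for any $\kappa>2/3$, the integrated squared error is at most $\kappa\log n$ times the optimal AIMSE with probability approaching 1.

In mildly and severely ill-posed problems with nonsingular truncated operators, the bound also holds when the first-stage length is estimated, provided that the optimal AIMSE is evaluated at that length. The estimated length is within 1 of its population value with probability approaching 1. The original assertion that the two coincide holds outside a set of sample sizes of density zero. Counterexamples show that none of these qualifications can simply be deleted.

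Key words: Instrumental variables, ill-posed inverse problem, series estimation, model selection, oracle inequality

JEL Classification: C13, C14, C26

## 1. INTRODUCTION

Suppose that an independent random sample of size $n$ is drawn from the distribution of $(Y,X,W)$, where

$$Y=g(X)+U,\qquad E(U\mid W)=0. \tag{1.1}$$

The regressor $X$ may be endogenous, $W$ is an instrument, and $g$ is unknown. Horowitz (2013, 2014) estimates $g$ by fitting a series with $J_n$ terms and keeping the first $\hat J$ of them, where $\hat J$ minimizes a penalized criterion. His main result is

$$E_A\|\hat g_{\hat J}-g\|^2\le[2+(4/3)\log n]\,E_A\|\hat g_{J_{opt}}-g\|^2. \tag{1.2}$$

Here $E_A$ is the mean of an asymptotic leading term, and $J_{opt}$ minimizes the asymptotic integrated mean-square error (AIMSE). His Theorem 3.1 states (1.2) for a non-stochastic $J_n$. His Theorem 3.2 extends it to an estimator $\hat J_{n0}$ of a particular length $J_{n0}$. Numbered results of Horowitz, and all comments on them below, refer to the 2013 working paper.

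The original proof rests on nine lemmas and a proposition. The proof of (1.2) given here has three steps: a perturbation argument that uses only second moments of sample averages, one application of Bernstein's inequality, and a four-line deterministic lemma. It yields a bound that holds with probability approaching 1, with any constant above $2/3$ in place of $4/3$. One further lemma handles $\hat J_{n0}$.

The original statements need three qualifications, each supported by a counterexample.

1. The density of $W$ is taken to be bounded away from zero. Horowitz lists only positivity almost everywhere but uses the lower bound in proving his Lemma 3. Without it, (1.2) can fail when the right-hand side is given by his formula for the AIMSE.
2. The assertion $P(\hat J_{n0}=J_{n0})\to1$ is false in general, because the two lengths can differ by 1 at exceptional sample sizes. At those sample sizes, the optimal AIMSE must be computed with the first-stage length that is actually used.
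3. The assumptions allow finitely many truncations of the operator in (1.1) to be singular. If there are any, $\hat J_{n0}$ may select one of them.

Section 2 defines the estimator and discusses earlier work. Section 3 explains the argument and states the theorems. Section 4 gives the counterexamples, on which the theorems do not depend, and Section 5 concludes. The appendix contains the proofs.

## 2. BACKGROUND

### 2.1 The Estimation Problem

Let $X$ and $W$ take values in $[0,1]$, with joint density $f_{XW}$, and let $f_W$ be the density of $W$. Define

$$(Ah)(w)=\int_0^1h(x)f_{XW}(x,w)\,dx .$$

Then (1.1) gives $(Ag)(w)=E(Y\mid W=w)f_W(w)$.

Fix an orthonormal basis $\{\psi_j\}$ of $L_2[0,1]$. Let $V_J$ be the span of $\psi_1,\dots,\psi_J$ and $\Pi_J$ the orthogonal projection onto $V_J$. Put

$$b_j=\langle g,\psi_j\rangle,\qquad g_J=\Pi_Jg,\qquad A_J=\Pi_JA\Pi_J,\qquad \rho_J^{-1}=\min_{h\in V_J,\ \|h\|=1}\|Ah\|.$$

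The non-decreasing sequence $\rho_J$ measures ill-posedness. Elements of $V_J$ are identified with their coefficient vectors, and $A_J$ with a $J\times J$ matrix. The symbol $\|\cdot\|$ denotes the $L_2$ norm of a function or the operator norm of a matrix, and a prime denotes transposition.

### 2.2 The Series Estimator and the Selection Rule

Write $N=J_n$ for the first-stage length, $\Psi=(\psi_1,\dots,\psi_N)'$, and $E_n$ for the sample average. Set $\hat A=E_n[\Psi(W)\Psi(X)']$ and $\hat m=E_n[Y\Psi(W)]$. The two stages are

$$\tilde g=\hat A^{-1}\hat m=\sum_{j\le N}\tilde b_j\psi_j,\qquad \hat g_J=\sum_{j\le J}\tilde b_j\psi_j\quad(J\le N). \tag{2.1}$$

The estimators may be defined arbitrarily when $\hat A$ is singular. Let

$$\hat U=Y-\tilde g(X),\qquad \hat q_j=(\hat A')^{-1}\psi_j,\qquad \hat\sigma_j^2=E_n[\hat U^2\hat q_j(W)^2],\qquad p_j=\frac{2\log n}{3n}\,\hat\sigma_j^2 .$$

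In this notation, Horowitz's $\hat J$ is a minimizer over $1\le J\le N$ of

$$\hat T_n(J)=\sum_{j\le J}(p_j-\tilde b_j^2). \tag{2.2}$$

### 2.3 Review of Related Literature

Loubes and Marteau (2009) and Johannes and Schwarz (2010) obtain adaptive estimators when the singular functions of the operator are known. Asin and Johannes (2016) dispense with that knowledge and prove a non-asymptotic risk bound for a different estimator and selection rule. Breunig and Johannes (2016) treat linear functionals, Chen, Christensen, and Kankanala (2021) treat sup-norm loss, and Tan and Syrgkanis (2026) study the discrepancy principle. None of these results covers (2.2), and I know of no proof of (1.2) other than Horowitz's.

Several ingredients below are borrowed. Linearizing $\tilde g$ and bounding its coordinates by Bernstein's inequality follow Horowitz, and the latter device also appears in Loubes and Marteau (2009). Treating separately a selected index below and above the oracle's goes back to Lepski (1990). Birgé (2001) connects Lepski's method with penalization, and Comte and Johannes (2012) use a deterministic reduction of a related kind. The second-moment bounds for sample matrices are standard in series estimation (Newey 1997). Bracketing an estimated maximal length between non-stochastic ones is also familiar (Loubes and Marteau 2009; Breunig and Chen 2020).

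## 3. MAIN RESULTS

### 3.1 Description of the Argument

Define

$$q_j=(A_N')^{-1}\psi_j,\qquad \sigma_j^2=E[U^2q_j(W)^2],\qquad \xi_j=E_n[Uq_j(W)].$$

Then $\xi_j$ has mean 0 and variance $\sigma_j^2/n$. The following proposition contains everything that is needed about the effect of estimating $A$ on $\tilde g$ and on the penalty.

**Proposition 1:** Under assumptions 1–7 of Section 3.2, $\hat A$ is nonsingular with probability approaching 1, and

$$\text{(i)}\ \ \max_{j\le N}\frac{n^{1/2}|\tilde b_j-b_j-\xi_j|}{\sigma_j}=o_p(1),\qquad\text{(ii)}\ \ \max_{j\le N}\left|\frac{\hat\sigma_j}{\sigma_j}-1\right|=o_p(1).\qquad\blacksquare$$

By part (i), the linearized loss of $\hat g_J$ is $\sum_{j\le J}\xi_j^2+\|g-g_J\|^2$. Its mean is the AIMSE. Thus the AIMSE and its optimal value are

$$R_n(J,N)=\frac1n\sum_{j\le J}\sigma_j^2+\|g-g_J\|^2,\qquad R_n^*(N)=\min_{1\le J\le N}R_n(J,N). \tag{3.1}$$

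Horowitz's formula for $E_A\|\hat g_J-g\|^2$ is (3.1) with $Y-g_N(X)$ in place of $U$. The appendix shows that this changes $R_n(J,N)$ by a factor of $1+o(1)$, uniformly in $J$.

Two observations make the proof short. The first is the identity

$$\hat q_j-q_j=-(\hat A')^{-1}(\hat A-A_N)'q_j. \tag{3.2}$$

The matrix on the right does not depend on $j$. One bound on its norm therefore controls the relative errors of all the $\hat q_j$, and the sizes of the $q_j$ never have to be found.

The second is that $\hat g_{\hat J}$ can be compared directly with $\hat g_K$, where $K$ is the optimal length. Their squared distance is a block of the sum $\sum\tilde b_j^2$ in (2.2). If $\hat J\le K$, the block was discarded, so it is no larger than its penalty. If $\hat J>K$, the block was retained, so it is at least as large as its penalty. The penalty exceeds the noise by a fixed factor, so a retained block is bounded by a multiple of the squared bias of $\hat g_K$. No cross terms between signal and noise have to be analyzed.

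### 3.2 Formal Results

Assumptions 1–6 are Horowitz's, with his numbering. The letters $C$ and $c$ denote positive finite constants whose values may change from place to place.

**Assumption 1:** $X$ and $W$ each have support $[0,1]$, $f_{XW}$ is bounded, and $f_W>0$ almost everywhere.

**Assumption 2:** $E(Y^2\mid W)\le C$ and $c\le E(U^2\mid W)\le C$. For some $C_U$ and all integers $k\ge2$, $E(|U|^k\mid W)\le C_U^{k-2}k!\,E(U^2\mid W)$.

**Assumption 3:** Model (1.1) holds with $g\in L_2[0,1]$, and the estimators are given by (2.1).

**Assumption 4:** $A$ is injective.

**Assumption 5:** (i) $\{\psi_j\}$ is a complete orthonormal system. (ii) $\|g-g_J\|\le CJ^{-s}$ for some $s>3$. (iii) $\sup_x|\psi_j(x)|\le Cj^\tau$, where $0\le\tau<(s-3)/2$. (iv) For some $\varepsilon>0$, all $J$, and all $h\in V_J$,

$$\|(A-A_J)h\|\le CJ^{-1-\varepsilon}\rho_J^{-1}\|h\|,\qquad \|A(g-g_J)\|\le C\rho_J^{-1}\|g-g_J\|.$$

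**Assumption 6:** $N=J_n$ is non-stochastic and satisfies (i) $\rho_N^2N^3/n\to0$, (ii) $\rho_N^2N^4/n\to\infty$, and (iii) $N^{1+4\tau}/\rho_N^2\to0$.

**Assumption 7:** $f_W\ge c$ on $[0,1]$.

Horowitz imposes the first inequality of 5(iv) on an ellipsoid in $V_J$, which is equivalent by homogeneity. Assumption 7 is the lower bound used in the proof of his Lemma 3.

**Theorem 3.1:** Under assumptions 1–7, for every $\kappa>2/3$,

$$P\left\{\|\hat g_{\hat J}-g\|^2\le\kappa(\log n)R_n^*(J_n)\right\}\to1. \tag{3.3}$$

In particular, (1.2) holds for all large $n$. $\blacksquare$

In Horowitz's definition, $E_A(Z_n)=E(\tilde Z_n)$ when $Z_n=\tilde Z_n+o_p(\tilde Z_n)$. This permits events of vanishing probability to be discarded, as they are in his proof. Inequality (1.2) is understood in the same way here: the loss has a leading term whose mean satisfies the bound, with the right-hand side given by his explicit formula. Statement (3.3) requires no such convention.

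### 3.3 Estimating $J_n$

Let $\hat A_J$ be the matrix $\hat A$ formed from $J$ basis functions, and let $\hat\rho_J^{-1}$ be its smallest singular value. Horowitz takes $J_{n0}$ to be the least $J$ with $\rho_J^2J^{7/2}\ge n$. His estimator $\hat J_{n0}$ minimizes $\hat\rho_J^2J^{7/2}$ over all $J\ge1$ for which $\hat\rho_J^2J^{7/2}\ge n$. Let $\hat{\hat g}$ be the adaptive estimator with first-stage length $\hat J_{n0}$.

Let $\mathcal S$ be the set of $J$ for which $A_J$ is singular. This set is finite by (A.2) of the appendix. Put $R_n^*(J)=\infty$ for $J\in\mathcal S$.

**Theorem 3.2:** Suppose that assumptions 1–7 hold and that $\rho_J\asymp J^\beta$ or $\rho_J\asymp e^{\beta J}$ for some $\beta>0$. Then:

(i) $P\{|\hat J_{n0}-J_{n0}|\le1\text{ or }\hat J_{n0}\in\mathcal S\}\to1$.

(ii) For every $\kappa>2/3$, $P\{\|\hat{\hat g}-g\|^2\le\kappa(\log n)R_n^*(\hat J_{n0})\}\to1$.

(iii) If $\mathcal S$ is empty, there is a set $\mathcal E$ of integers of density zero such that, as $n\to\infty$ outside $\mathcal E$, $P(\hat J_{n0}=J_{n0})\to1$ and $\hat{\hat g}$ satisfies (3.3) and (1.2) with $J_n=J_{n0}$. $\blacksquare$

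The conclusions of part (iii) include both assertions of Horowitz's Theorem 3.2. Parts (i) and (ii) hold without excluding any sample sizes.

## 4. COUNTEREXAMPLES

This section presents three designs that account for the qualifications in Section 1. In each, $U\sim N(0,1)$ is independent of $(X,W)$, and $J_n=J_{n0}$.

Designs 1 and 2 use $\psi_1=1$, $\psi_j(x)=\sqrt2\cos[(j-1)\pi x]$ for $j\ge2$, $\lambda_j=10^{1-j}$, and $g=\sum_{j\text{ odd}}\lambda_j\psi_j$. In Design 1,

$$f_{XW}(x,w)=\gamma(x)+\sum_{j\ge1}\lambda_j\psi_j(x)\psi_j(w),\qquad\gamma=\sum_{k\ge1}10^{-k}\psi_{2^k}.$$

In Design 2,

$$f_{XW}(x,w)=1+\lambda_3[\psi_2(x)\psi_3(w)+\psi_3(x)\psi_2(w)]+\sum_{j\ge4}\lambda_j\psi_j(x)\psi_j(w).$$

For Design 3, let $K_k=4^k$ and $I_k=(2^{-k},2^{1-k}]$ for $k\ge1$. Split $I_k$ into an interval $D_k$ of length $K_k^{-6}$ and the remaining interval $B_k$. Put

$$f_0=\sum_k\left(K_k^{-6}1_{I_k\times I_k}+1_{D_k\times B_k}+1_{B_k\times D_k}\right).$$

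The symmetric kernel $f_0$ has two orthonormal eigenfunctions in the span of $1_{D_k}$ and $1_{B_k}$. These step functions, together with the normalized non-constant cosines of every $D_k$ and $B_k$, form an orthonormal basis. Number it as follows.

- The indices $K_k/2<j\le K_k$ go to cosines of $B_k$.
- The indices $K_k+1$ and $K_k+2$ go to the step functions of $I_k$.
- The index $2K_k$ goes to a cosine of $D_k$.
- The other cosines fill the other indices, with those of $I_k$ placed at indices $j\ge K_k/4$.

With $c_1>0$ small and $c_0$ a normalizing constant, set

$$f_{XW}(x,w)=c_0\Big[f_0(x,w)+c_1\sum_{\psi_j\text{ a cosine}}e^{-j}\psi_j(x)\psi_j(w)\Big],\qquad g=\sum_ke^{-K_k/2}\psi_{K_k}.$$

**Proposition 2:** All three designs satisfy assumptions 1–6 with $\rho_J\asymp e^{\beta J}$ for some $\beta>0$. Designs 1 and 2 also satisfy assumption 7. Each of the following holds along a subsequence of sample sizes.

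(i) In Design 1, where $\mathcal S$ is empty, $R_n^*(J_{n0})=O(n^{-1/3})$ but

$$\liminf P\{\hat J_{n0}=J_{n0}+1\text{ and }\|\hat{\hat g}-g\|^2\ge(\log n)^{-12}\}\ge1/2.$$

(ii) In Design 2, where $\mathcal S=\{2\}$, $\liminf P(\hat J_{n0}=2)>0$.

(iii) In Design 3, $P\{\|\hat g_{\hat J}-g\|^2\ge(\log n)^{3/2}R_n^*(J_n)\}\to1$. $\blacksquare$

What fails in Design 3 is the linearization on which the formula for the AIMSE is based.

## 5. CONCLUSIONS

Under Horowitz's assumptions and the lower bound on $f_W$ that his proof uses, his oracle inequality follows from identity (3.2), Bernstein's inequality, and a comparison of nested partial sums. The argument gives a high-probability bound with a smaller constant, and it extends to an estimated first-stage length in the form stated in Theorem 3.2. This paper does not determine whether assumption 7 could be avoided by using a benchmark other than (3.1).

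## APPENDIX

The abbreviation w.p.a.1 means "with probability approaching 1." Let $|\Psi(x)|$ be the Euclidean length of $\Psi(x)$, and let $\zeta=\sup_x|\Psi(x)|$. Then $\int|\Psi|^2=N$ and $\zeta^2\le CN^{1+2\tau}$. Assumption 6(ii) implies $N\to\infty$, and multiplying 6(i) by 6(iii) gives $N^{4+4\tau}=o(n)$. Hence

$$N=o(n^{1/4}),\qquad\zeta^2N=o(n^{1/2}). \tag{A.1}$$

Let $\mu_J$ be the smallest singular value of $A_J$. For $h\in V_J$, $\|Ah\|^2=\|A_Jh\|^2+\|(A-A_J)h\|^2$. Assumption 5(iv) therefore gives

$$1-CJ^{-2}\le(\rho_J\mu_J)^2\le1. \tag{A.2}$$

Because $f_{XW}$ is bounded,

$$E[h(X)^2q(W)^2]\le C\|h\|^2\|q\|^2\qquad(h,q\in L_2[0,1]). \tag{A.3}$$

If $Z$ is a random vector or a random matrix of rank at most one, adding the variances of its entries gives

$$E\|(E_n-E)Z\|^2\le E\|Z\|^2/n. \tag{A.4}$$

Bernstein's inequality is used in the following form (Boucheron, Lugosi, and Massart 2013, Theorem 2.10). If $Z$ is scalar, $EZ^2\le v$, and $E|Z|^k\le k!\,va^{k-2}/2$ for all integers $k\ge3$, then for $x>0$,

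$$P\{|(E_n-E)Z|>(2vx/n)^{1/2}+ax/n\}\le2e^{-x}. \tag{A.5}$$

**Proof of Proposition 1:** For $q\in V_N$, define the seminorms

$$\sigma(q)=\{E[U^2q(W)^2]\}^{1/2},\qquad\hat\sigma(q)=\{E_n[\hat U^2q(W)^2]\}^{1/2}.$$

Assumptions 1, 2, and 7 give $c\|q\|\le\sigma(q)\le C\|q\|$. This is the only use of assumption 7. It suffices, therefore, to bound the errors relative to $\|q_j\|$.

Let $\Delta=\hat A-A_N$. By (A.3) and (A.4), $\|\Delta\|=O_p(Nn^{-1/2})$. Thus $\rho_N\|\Delta\|=o_p(N^{-1/2})$ by 6(i). It follows from (A.2) that $\hat A$ is nonsingular w.p.a.1 and $\|\hat A^{-1}\|=O_p(\rho_N)$. Identity (3.2) holds because $\hat A'\hat q_j=\psi_j=A_N'q_j$, and it gives

$$\max_{j\le N}\|\hat q_j-q_j\|/\|q_j\|=o_p(N^{-1/2}). \tag{A.6}$$

(i) Let $r=g-g_N$, and write

$$z=\hat m-\hat Ag_N=z_0+z_1,\qquad z_0=E_n[U\Psi(W)],\qquad z_1=E_n[r(X)\Psi(W)].$$

We have $Ez_0=0$ and $Ez_1=\Pi_NAr$. By (A.3), (A.4), and assumptions 5 and 6(ii),

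$$E\|z_0\|^2\le CN/n,\qquad E\|z_1\|^2\le CN^{-2s}(\rho_N^{-2}+N/n)=o(1/n).$$

Now $\tilde g-g_N=\hat A^{-1}z$, so $\tilde b_j-b_j=\langle z,\hat q_j\rangle$. Also $\xi_j=\langle z_0,q_j\rangle$. By (A.6), uniformly in $j$,

$$|\tilde b_j-b_j-\xi_j|\le\|z\|\,\|\hat q_j-q_j\|+\|z_1\|\,\|q_j\|=o_p(n^{-1/2})\|q_j\|.$$

(ii) Let $e=\tilde g-g_N$. Then $\hat U-U=r(X)-e(X)$, and $\|e\|=O_p[\rho_N(N/n)^{1/2}]=o_p(1/N)$ by 6(i). The Cauchy–Schwarz inequality, (A.3), and Markov's inequality give, uniformly over unit vectors $q\in V_N$,

$$\begin{aligned}E_n[(\hat U-U)^2q(W)^2]&\le2E_n[r(X)^2|\Psi(W)|^2]+2\|e\|^2E_n[|\Psi(X)|^2|\Psi(W)|^2]\\&=O_p(N^{1-2s})+o_p(N^{-2})O_p(N^2)=o_p(1).\end{aligned}$$

For the same $q$, (A.4) and (A.1) give

$$|(E_n-E)U^2q(W)^2|\le\|(E_n-E)U^2\Psi(W)\Psi(W)'\|=O_p[(\zeta^2N/n)^{1/2}]=o_p(1).$$

By these two bounds and the triangle inequality, $\sup_{\|q\|=1}|\hat\sigma(q)-\sigma(q)|=o_p(1)$. Hence, by (A.6), uniformly in $j$,

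$$|\hat\sigma_j-\sigma_j|\le|\hat\sigma(\hat q_j)-\sigma(\hat q_j)|+\sigma(\hat q_j-q_j)=o_p(1)\|q_j\|.$$

Q.E.D.

**Lemma 1:** If $|\tilde b_j-b_j|\le0.9\,p_j^{1/2}$ for all $j\le N$, then for every $K\le N$,

$$\|\hat g_{\hat J}-\hat g_K\|\le\max\Big\{\Big(\sum_{j\le K}p_j\Big)^{1/2},\ 10\|g-g_K\|\Big\}.$$

**Proof:** Let all sums run over $\min(\hat J,K)<j\le\max(\hat J,K)$, and put $d=\|\hat g_{\hat J}-\hat g_K\|=(\sum\tilde b_j^2)^{1/2}$. If $\hat J\le K$, the inequality $\hat T_n(\hat J)\le\hat T_n(K)$ says that $d^2\le\sum p_j$. If $\hat J>K$, it says that $\sum p_j\le d^2$, and then

$$d\le\Big(\sum b_j^2\Big)^{1/2}+0.9\Big(\sum p_j\Big)^{1/2}\le\|g-g_K\|+0.9\,d.$$

Q.E.D.

**Proof of Theorem 3.1:** By assumption 2, (A.5) applies to $Z=Uq_j(W)$ with $v=\sigma_j^2$ and $a=2C_U\zeta\|q_j\|\le C\zeta\sigma_j$. Take $x=(\log n)/4$ and use (A.1). Outside an event of probability at most $2Nn^{-1/4}=o(1)$,

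$$\max_{j\le N}n^{1/2}|\xi_j|/\sigma_j\le[(\log n)/2]^{1/2}+o(1).$$

Proposition 1 now gives $\max_j(\tilde b_j-b_j)^2/p_j\le3/4+o_p(1)$. Since $3/4<0.9^2$, the hypothesis of Lemma 1 holds w.p.a.1.

Let $K$ attain $R=R_n^*(N)$. Then $\|g-g_K\|^2\le R$. Proposition 1(i) and Markov's inequality give $\|\hat g_K-g\|^2=O_p(R)$. Proposition 1(ii) gives $\sum_{j\le K}p_j\le[2/3+o_p(1)]R\log n$. By Lemma 1 and the triangle inequality, w.p.a.1,

$$\|\hat g_{\hat J}-g\|\le\{[2/3+o_p(1)]R\log n\}^{1/2}+O_p(R^{1/2}).$$

This proves (3.3).

To obtain (1.2), let $Z_n=\|\hat g_{\hat J}-g\|^2$. By (3.3), $\min(Z_n,R\log n)$ equals $Z_n$ w.p.a.1. It is therefore a leading term of $Z_n$, and its mean is at most $R\log n$. By (A.3), replacing $U$ with $Y-g_N(X)=U+r(X)$ changes $\sigma_j$ by at most $C\|r\|\,\|q_j\|=o(\sigma_j)$, uniformly in $j$. So Horowitz's value of $E_A\|\hat g_{J_{opt}}-g\|^2$ is $[1+o(1)]R$, and (1.2) follows. Q.E.D.

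**Lemma 2:** Under assumptions 1–6, $\|\hat A_N-A_N\|=O_p[(N/n)^{1/2}]$.

**Proof:** The unit sphere of $V_N$ has a $1/4$-net of at most $9^N$ points, and every $N\times N$ matrix $\Delta$ satisfies $\|\Delta\|\le2\max|\langle v,\Delta u\rangle|$, where $u$ and $v$ range over the net (Vershynin 2018, Corollary 4.2.13 and Section 4.4.1). For $\Delta=\hat A_N-A_N$, we have $\langle v,\Delta u\rangle=(E_n-E)u(X)v(W)$. The variable $u(X)v(W)$ has second moment at most $C$ and is bounded by $\zeta^2$. Apply (A.5) with $x=5N$. Outside an event of probability at most $2\cdot81^Ne^{-5N}=o(1)$,

$$\|\Delta\|\le C[(N/n)^{1/2}+\zeta^2N/n].$$

The second term is $o(n^{-1/2})$ by (A.1). Q.E.D.

**Proof of Theorem 3.2:** Put $N=J_{n0}$, $L=N+1$, and

$$t_J=n^{1/2}J^{-7/4}\rho_J^{-1},\qquad\hat t_J=n^{1/2}J^{-7/4}\hat\rho_J^{-1}.$$

Then $\hat J_{n0}$ maximizes $\hat t_J$ subject to $\hat t_J\le1$. Moreover, $N\to\infty$ and

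$$t_N\le1<t_{N-1},\qquad t_{J+1}\le\frac{J}{J+1}\,t_J. \tag{A.7}$$

Since $\rho_{J+1}\asymp\rho_J$, the numbers $t_{N-1},t_N,t_{N+1}$ are bounded away from 0 and $\infty$. The sequences $N-1,N,N+1$ therefore satisfy 6(i) and 6(ii). They also satisfy 6(iii), which is automatic if $\rho_J\asymp e^{\beta J}$ and is equivalent to $2\beta>1+4\tau$ if $\rho_J\asymp J^\beta$.

(i) For $J\le L$, $\hat A_J-A_J$ is a submatrix of $\hat A_L-A_L$, so $|\hat\rho_J^{-1}-\mu_J|\le\|\hat A_L-A_L\|$. Since $\rho_J\le\rho_L\asymp n^{1/2}N^{-7/4}$, Lemma 2 gives

$$\max_{J\le L}|\hat t_J/t_J-\rho_J\mu_J|=O_p(N^{-5/4}). \tag{A.8}$$

For $J<N^{2/3}$ with $J\notin\mathcal S$, $\rho_J\mu_J$ is bounded away from 0 by (A.2), and $t_J\ge(N-1)N^{-2/3}\to\infty$ by (A.7). So w.p.a.1 all these $\hat t_J$ exceed 1.

For $N^{2/3}\le J\le L$, (A.2) and (A.8) give, uniformly,

$$\hat t_J/t_J=1+O_p(N^{-5/4}). \tag{A.9}$$

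The relative gaps in (A.7) are at least $1/L$ in this range. So w.p.a.1, $\hat t_J>1$ for $N^{2/3}\le J\le N-2$, and $\hat t_L<\min(1,\hat t_N)$.

For $J>L$, choose a unit vector $u\in V_L$ with $\|Au\|=\rho_L^{-1}$. Let $d_k=(E_n-E)u(X)\psi_k(W)$, so that $Ed_k^2\le C/n$. Then $\hat\rho_J^{-1}\le\|\hat A_Ju\|\le\rho_L^{-1}+(\sum_{k\le J}d_k^2)^{1/2}$. Consequently,

$$\sup_{J>L}\hat t_J\le\frac{L}{L+1}t_L+\Big[n\sum_{k\ge1}\frac{d_k^2}{\max(k,L)^{7/2}}\Big]^{1/2}=\frac{L}{L+1}t_L+O_p(L^{-5/4}).$$

By (A.9), this is less than $\hat t_L$ w.p.a.1.

Thus, w.p.a.1, no $J\le N-2$ outside $\mathcal S$ satisfies the constraint, while $L$ satisfies it and is preferred to every larger $J$. This proves (i).

(ii) Apply Theorem 3.1 to each of the three non-stochastic sequences $N-1,N,N+1$. Intersect the resulting events with the event in (i).

(iii) Put $n_J=\rho_J^2J^{7/2}$, so that $t_J^2=n/n_J$. Let $\mathcal E$ consist of those $n$ for which $|n/n_J-1|\le J^{-9/8}$ for some $J\ge2$. For large $n\notin\mathcal E$, both $t_{N-1}-1$ and $1-t_N$ exceed $cN^{-9/8}$. By (A.9), $\hat t_L<\hat t_N<1<\hat t_{N-1}$ w.p.a.1. With (i), this gives $\hat J_{n0}=N$ w.p.a.1, and Theorem 3.1 gives the bounds on the loss.

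The number of elements of $\mathcal E$ up to $x$ is at most $\sum_{J\ge2:\,n_J\le2x}(2n_JJ^{-9/8}+1)$. Since $n_J-n_{J-1}\ge n_J/J\to\infty$, the $J$th summand is $o(n_J-n_{J-1})$. The sum is therefore $o(x)$. Q.E.D.

The rest of the appendix concerns only the counterexamples.

**Proof of Proposition 2:** In each design, $g$ is bounded and its coefficients decrease exponentially. So assumption 2 holds, and 5(ii) holds for every $s$. Assumption 6 holds for $J_{n0}$ once $\rho_J\asymp e^{\beta J}$ is established. In Designs 1 and 2, $1/2\le f_{XW}\le3/2$, $f_W=1$, and $\tau=0$.

(i) Let $\Lambda\psi_j=\lambda_j\psi_j$. Then $Ah=\Lambda(h+\langle\gamma,h\rangle\psi_1)$ with $\|\gamma\|\le1/9$. So $A$ is injective, $AV_J\subset V_J$, and the $j$th singular value of $A_J$ lies in $[8\lambda_j/9,10\lambda_j/9]$. In particular, $\rho_J=1/\mu_J\asymp10^J$. Also $A(g-g_J)=\Lambda(g-g_J)$, so 5(iv) holds.

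Take $M=2^k$, $N=M-1$, and $n=\lfloor n_N\rfloor$, with $k\to\infty$. Then $J_{n0}=N$, $n^{1/2}\mu_N=N^{7/4}+o(1)$, and $\liminf t_{N-1}\ge8$. Let $\Delta=\hat A_N-A_N$, and let $u,v$ be unit singular vectors with $A_Nu=\mu_Nv$.

For a symmetric matrix $H$ and a unit vector $y$, the eigenvalue nearest to $\theta=y'Hy$ is within $\|Hy-\theta y\|^2/\delta$ of $\theta$, where $\delta$ is the distance from $\theta$ to the other eigenvalues (Parlett 1998, Theorem 11.7.1). Apply this with

$$H=\begin{pmatrix}0&\hat A_N'\\\hat A_N&0\end{pmatrix},\qquad y=2^{-1/2}\begin{pmatrix}u\\v\end{pmatrix}.$$

Here $\|Hy-\theta y\|\le\|\Delta\|$, and $\delta\ge\mu_N$ w.p.a.1. By Lemma 2,

$$n^{1/2}(\hat\rho_N^{-1}-\mu_N)=n^{1/2}(E_n-E)u(X)v(W)+O_p(N^{-3/4}).$$

The summands are bounded by $2N=O(\log n)$ and have variance $\asymp1$. The central limit theorem gives $P(\hat t_N>1)\to1/2$. Since $\hat t_{N-1}>1$ w.p.a.1, Theorem 3.2(i) gives $\liminf P(\hat J_{n0}=M)\ge1/2$.

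With first-stage length $J$, we have $q_1=\psi_1-\Lambda^{-1}\Pi_J\gamma$ and $q_j=\psi_j/\lambda_j$ for $j\ge2$. Also $n\asymp10^{2M}M^{7/2}$. For $J=N$, the last nonzero coefficient of $\Pi_J\gamma$ has index $M/2$, so

$$R_n^*(N)\le R_n(M/2,N)\le C(10^M/n+10^{-M})=O(n^{-1/3}).$$

For $J=M$, however, $\sigma_1\ge10^{-k}/\lambda_M\ge M^{-4}/\lambda_M$, so $\sigma_1^2/n\ge cM^{-23/2}$. By Proposition 1 and the central limit theorem, the estimator with this first stage has $(\tilde b_1-b_1)^2\ge(\log n)^{-12}$ w.p.a.1. This error is part of the loss for every value of $\hat J$.

(ii) The operator $A$ is injective. For $J\ge3$, it preserves $V_J$ and equals $\Lambda$ on the orthogonal complement of $V_J$, and $\rho_J=1/\lambda_J$. So 5(iv) holds for a large enough $C$. The only singular truncation is $A_2=\mathrm{diag}(1,0)$, and

$$\hat\rho_2^{-1}=|\det\hat A_2|/\|\hat A_2\|=|E_n\psi_2(X)\psi_2(W)|+O_p(1/n).$$

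By the central limit theorem, $P(3/4<\hat t_2<1)$ has a positive limit. Take $n=\lfloor n_N/4\rfloor$ with $N\to\infty$, so that $t_N\to1/2$ and $t_{N-1}\to5$. The proof of Theorem 3.2(i) shows that w.p.a.1 no $\hat t_J$ with $J\ne2$ lies in $[3/4,1]$. The claim follows.

(iii) Basis functions supported in $I_k$ are bounded by $\sqrt2K_k^3$, so 5(iii) holds with $\tau=3$. On $I_k\times I_k$, the cosine series is $O(K_k^6e^{-K_k/4})=O(K_k^{-6})$. Hence $f_{XW}\asymp f_0$ if $c_1$ is small, and assumption 1 holds. Moreover, $f_W\asymp K_k^{-6}$ on $B_k$ and $f_W\asymp K_k^{-1/2}$ on $D_k$.

The basis diagonalizes $A$. Write $A\psi_j=\alpha_j\psi_j$. For cosines, $\alpha_j=c_0c_1e^{-j}$. On the span of $1_{D_k}$ and $1_{B_k}$, the operator with kernel $f_0$ has norm at most 2 and determinant $-|D_k||B_k|(1+2|D_k|)$. So the step functions have $|\alpha_j|\ge cj^{-13/2}$. Thus $\rho_J\asymp e^J$, and assumptions 4 and 5(iv) hold.

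Take $K=K_k$, $N=2K$, and $n=\lfloor n_N\rfloor\asymp e^{4K}K^{7/2}$. Then $J_{n0}=N$, $q_j=\psi_j/\alpha_j$, and

$$R_n^*(N)\le R_n(K,N)\le C(e^K+K^{-6}e^{2K})/n+Ce^{-4K}\le CK^{-6}e^{2K}/n. \tag{A.10}$$

The same bound holds for Horowitz's version of (3.1), because $g-g_N$ is uniformly bounded.

Relation (A.6) does not require assumption 7. Combine it with $\langle\hat q_K,\hat A\psi_N\rangle=\langle\psi_K,\psi_N\rangle=0$ and $E\|\Delta\psi_N\|^2\le CN/n$ to obtain

$$\alpha_N\langle\hat q_K,\psi_N\rangle=-\langle\hat q_K,\Delta\psi_N\rangle=-\alpha_K^{-1}\big[E_n\psi_N(X)\psi_K(W)+o_p(n^{-1/2})\big].$$

The summands have mean 0 and are bounded by a power of $\log n$. Their variance is $\asymp1$, because $f_{XW}\asymp1$ on $D_k\times B_k$. By the central limit theorem, $\langle\hat q_K,\psi_N\rangle^2$ has exact order $K^{-7/2}e^{2K}$ in probability.

Since $\psi_N$ is supported in $D_k$, we have $\int\hat q_K^2f_W\ge cK^{-1/2}\langle\hat q_K,\psi_N\rangle^2$. By (A.4) applied to $\Psi(W)\Psi(W)'$, the average $E_n\hat q_K(W)^2$ differs from this integral by only $O_p(e^{2K}N^4n^{-1/2})$. So $E_n\hat q_K(W)^2$ has order at least $K^{-4}e^{2K}$ in probability.

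Given all the $(X_i,W_i)$, $\tilde b_K$ is normal with variance $n^{-1}E_n\hat q_K(W)^2$. By (A.10) and $K\asymp\log n$, it follows that $(\tilde b_K-b_K)^2\ge(\log n)^{3/2}R_n^*(N)$ w.p.a.1. The number $b_K^2=e^{-K}$ satisfies the same lower bound for large $k$. For every value of $\hat J$, the loss is at least the smaller of these two quantities. Q.E.D.
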